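# The Price of a Small Big-M in Mixed-Integer Linear Bilevel Optimization: Nearly Tight Size Bounds for Dual Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the leader's variables are binary, optimality of the follower can be enforced by dual multipliers, whose products with the leader's variables are linearized using a bound $M$. The Dantzig–Wolfe reformulation of Lefebvre and Schmidt does so with exponentially many constraints and with $M=u-\ell$, the range of the follower's value function. We ask whether a reformulation of this kind can be both compact and equipped with a much tighter bound. In general it cannot. We give an explicit, polynomial-time solvable follower with $n$ linking variables and $u-\ell=\Theta(n/\log n)$ for which $M=1$ is valid. Nevertheless, every linear or semidefinite description of the multipliers that has polynomial size and no auxiliary integer variables needs $M=\Omega((u-\ell)/\log^6 n)$. More generally, for this follower and every integer $M$ between $1$ and $u-\ell$, the logarithm of the smallest size is $(u-\ell)/M$ up to polylogarithmic factors and additive terms. The lower bound uses no complexity assumption and allows arbitrary real coefficients. It follows from a general inequality that relates size, big-M, and bounded independence.

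*Key words and phrases.* Mixed-integer linear bilevel optimization, Single-level reformulations, Big-M, Extended formulations, Positive semidefinite rank.

## 1. Introduction

Duality-based single-level reformulations of bilevel problems are judged by their size and by the big-M constants needed to linearize them. For a linear follower, the classic reformulations are compact, but good constants are hard to obtain. The general bounds of Buchheim (2023) are exponentially large, and verifying a given bound is hard (Kleinert et al. 2020).

For binary leader variables, Lefebvre and Schmidt (2025) arrive at the opposite situation. They convexify a mixed-integer follower by a Dantzig–Wolfe reformulation and then dualize it. Their multipliers can be bounded by the range $u-\ell$ of the value function, but they are subject to exponentially many constraints. The authors name the refinement of this bound as a direction for future work. There is much room for it, since the smallest valid bound can be up to $n$ times smaller than $u-\ell$.

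This raises the question whether a compact model and a tight bound can be had together. Complexity theory gives no reason to doubt it if the follower's problem is easy. Lower bounds for the follower's convex hull do not settle it either. A reformulation has to be exact only at binary points, so it may use any convex extension of the value function.

We determine the worst-case trade-off between size and bound on an explicit family, up to polylogarithmic factors. Our results concern *dual reformulations*. These enforce optimality by $f^\top y\le\pi+\lambda^\top x$ with $\|\lambda\|_\infty\le M$, where $(\pi,\lambda)$ ranges over a set given by a linear matrix inequality of order $r$ with $s$ auxiliary binary variables. The contributions are the following.

(i) Let the value function $\varphi$ be finite on $\{0,1\}^n$ and have such a reformulation. We prove that every $t$-wise uniform distribution $\mu$ satisfies
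$$\mathbb E\,\varphi-\mathbb E_\mu\,\varphi=O\Big(M\,\frac nt\,\log^4 n\,\big(s+\log(n+r)\big)\Big),$$
where the first expectation is uniform (Corollary 1).

(ii) We give a polynomial-time solvable follower for which $M=1$ is valid and $u-\ell=\Theta(n/\log n)$, but for which every dual reformulation satisfies
$$s+\log(n+r)=\Omega\Big(\frac{u-\ell}{M\log^5 n}\Big).$$For each integer $M\in[1,u-\ell]$, this follower has a linear reformulation with $s=0$ and $\log r\le\frac{u-\ell}{M}\log^{O(1)}n$ (Theorem 2). Hence, for this follower, dividing the bound of Lefebvre and Schmidt by $k$ costs a size exponential in $k$, up to polylogarithmic factors in the exponent.

(iii) We obtain the same kind of lower bound for a downward monotone interdiction problem with unit profits. We also show that all polynomial-size semidefinite relaxations of an explicit nearest codeword problem are off by a factor $\Omega(n/\log^7 n)$ (Section 7).

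The passage from formulations to matrix factorizations is due to Yannakakis (1991) and Gouveia et al. (2013). Superpolynomial lower bounds for explicit polytopes were first shown by Fiorini et al. (2015) for linear lifts and by Lee et al. (2015) for semidefinite lifts. From the latter we take the idea of replacing factors by squares of low-degree polynomials. Ghazi and Lee (2018) prove lower bounds for decoding by specific hierarchies, and the use of bounded independence together with noise goes back to Haramaty et al. (2018).

The closest work is the recent preprint arXiv:2612.35578. It derives exponential lower bounds for linear and semidefinite formulations and their approximations from bounded independence, including for fixed approximation factors. We therefore claim neither the use of bounded independence nor exponential bounds as such. Our contribution is the nearly tight dependence on $M$ over its whole range, which includes bounds that exceed the smallest valid one by a factor $n/\log^{O(1)}n$.

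In contrast to the model of de Oliveira Oliveira and Pudlák (2019), we impose no monotonicity. Our upper bound uses the known link between Boolean formulas and nonnegative rank (Hrubeš 2012; Fiorini et al. 2021).

Section 2 defines dual reformulations, and Section 3 turns them into factorizations. Section 4 contains the analytic core, from which Section 5 derives the general inequality. The trade-off is proved in Section 6, and Section 7 covers the further consequences.

## 2. Problem Statement

We study the optimistic bilevel problem
$$\min_{x\in X,\,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in\operatorname*{arg\,min}_{y'\in Y}\{f^\top y' : Cx+Dy'\ge b\},\tag{1}$$
in which $Y$ may contain integrality conditions. The optimal value of the follower is denoted by $\varphi(x)$.

**Assumption 1.** *We have $X=\{0,1\}^n$ with $n\ge2$, and the follower's problem has an optimal solution for every $x\in X$.*

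Let $\ell=\min_X\varphi$ and $u=\max_X\varphi$. The multipliers of the Dantzig–Wolfe reformulation form the polyhedron
$$\Lambda=\{(\pi,\lambda):\pi+\lambda^\top x\le\varphi(x)\text{ for all }x\in X\}.$$
Lefebvre and Schmidt (2025) replace optimality of the follower by the system
$$f^\top y\le\pi+1^\top w,\quad -Mx\le w\le Mx,\quad \lambda-M(1-x)\le w\le\lambda+M(1-x),\quad(\pi,\lambda)\in\Lambda'\tag{2}$$
with $\Lambda'=\Lambda$. For binary $x$, the two middle conditions say that $w_i=\lambda_ix_i$ and $|\lambda_i|\le M$. We allow every set $\Lambda'$ that does the same job.

**Definition 1.** *A set $\Lambda'\subseteq\Lambda$ is a* dual reformulation with bound $M>0$ *if, for every $x\in X$, it contains a point with $\pi+\lambda^\top x=\varphi(x)$ and $\|\lambda\|_\infty\le M$. It has* size $r$ *and $s$* binary variables *if it is the projection of a set*
$$\{\xi\in\mathcal V:\ \mathcal A(\xi)\succeq0,\ \xi_1,\dots,\xi_s\in\{0,1\}\},$$
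*where $\mathcal V$ is an affine space and $\mathcal A$ is an affine map into the symmetric $r\times r$ matrices. It is* linear *if $\mathcal A$ is diagonal.*

Continuous variables and equations are not counted, and the data may be arbitrary reals. If (2), with a free variable in place of $f^\top y$, describes the hypograph of $\varphi$ over $X$, then adding $\|\lambda\|_\infty\le M$ to $\Lambda'$ gives a dual reformulation. The classic strong-duality reformulation of a linear follower with dual variables $\nu$ is included via $\pi=b^\top\nu$ and $\lambda=-C^\top\nu$.

**Lemma 1.** *A dual reformulation with bound $M$ exists if and only if*
$$N_M(x,z):=\varphi(x)-\varphi(z)+M\|x-z\|_1\ \ge\ 0\quad\text{for all }x,z\in X.$$
*In this case, $\Lambda$ is one, and $N_M\le 2Mn$ holds.*

*Proof.* A multiplier for $z$ yields $\varphi(x)\ge\varphi(z)+\lambda^\top(x-z)\ge\varphi(z)-M\|x-z\|_1$. Conversely, $x\mapsto\varphi(z)-M\|x-z\|_1$ is affine on $X$ with coefficients $\pm M$, and it belongs to $\Lambda$ if $N_M\ge0$. Finally, $N_M(x,z)+N_M(z,x)\le2Mn$. □

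We call such an $M$ *valid*. For nonconstant $\varphi$, the value $u-\ell$ is valid, and every valid $M$ is at least $(u-\ell)/n$.

**Remark 1.** *Proposition 3 of Lefebvre and Schmidt (2025) states the bound $u-\ell$ for $\|\lambda\|_1$. System (2) needs only the componentwise bound, and this is the one that holds in general. For $\varphi(x)=\max\{0,1-1^\top x\}$, every multiplier for $x=0$ has $\|\lambda\|_1\ge n$.*

From now on, the data of Problem (1) enter only through $\varphi$.

## 3. From Reformulations to Factorizations

A *factorization of order $r$* of a matrix $N$ consists of positive semidefinite $r\times r$ matrices with $N(x,z)=\langle P(x),Q(z)\rangle$. Orders add under sums of matrices, and a nonnegative matrix of rank one has order one. The three lemmas of this section use standard arguments; see Gouveia et al. (2013) and Briët et al. (2015).

**Lemma 2.** *Let $\mathcal S=\{\xi\in\mathcal V:\mathcal A(\xi)\succeq0\}$ be nonempty with $\mathcal A$ of order $r$. Let $l_x$ be affine functions that are nonnegative on $\mathcal S$, and let $\xi_z\in\mathcal S$. Then the matrix $(l_x(\xi_z))_{x,z}$ has a factorization of order $r+1$.*

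*Proof.* The range of $\mathcal A$ at a relative interior point of $\mathcal S$ contains its range at every point of the affine hull of $\mathcal S$. After restricting to this range and to the affine hull, the matrix inequality is strictly feasible. Conic duality then gives $P_x\succeq0$ and $c_x\ge0$ with $l_x=\langle P_x,\mathcal A(\cdot)\rangle+c_x$ on $\mathcal S$. □

**Lemma 3.** *If there is a dual reformulation with bound $M$, size $r$, and $s$ binary variables, then $N_M$ has a factorization of order $2^s(r+1)+2n$.*

*Proof.* Choose a multiplier $(\pi^z,\lambda^z)$ for each $z\in X$. Then
$$N_M(x,z)=\big(\varphi(x)-\pi^z-(\lambda^z)^\top x\big)+\sum_{i=1}^n|x_i-z_i|\,\big(M+(1-2z_i)\lambda^z_i\big).$$
For the first term, group the columns $z$ by the values of the binary variables and apply Lemma 2 to each group. Each of the other $n$ terms is a sum of two nonnegative matrices of rank at most one. □

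**Lemma 4.** *If $N$ has a factorization of order $r$, then it has one with $P(x)\preceq I$ and $Q(z)\preceq r^2(\max N)\,I$ for all $x$ and $z$.*

*Proof.* Among the matrices $P(x)$, choose a basis $P(x^1),P(x^2),\dots$ of their span that has maximum volume. It has at most $r^2$ elements. By Cramer's rule, every $P(x)$ is a combination of them with coefficients in $[-1,1]$. Thus $P(x)\preceq\bar P:=\sum_jP(x^j)$.

Restrict all factors to the range of $\bar P$. Conjugate $P(x)$ by $\bar P^{-1/2}$ and $Q(z)$ by $\bar P^{1/2}$, and pad with zeros. Afterward, $P(x)\preceq I$ and $\operatorname{tr}Q(z)=\sum_jN(x^j,z)$. □

## 4. Noise and Bounded Independence

We use Fourier analysis on $X$ as in O'Donnell (2014). Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. For a matrix-valued function $F=\sum_S\hat F(S)\chi_S$, let $F^{\le k}$ be its part of degree at most $k$, and let
$$T_\zeta F=\sum_S\zeta^{|S|}\hat F(S)\chi_S,\qquad\zeta\in\mathbb C.$$
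For $\rho\in[0,1]$, the value $T_\rho F(x)$ is the mean of $F$ after each bit of $x$ is flipped independently with probability $(1-\rho)/2$. In particular, $T_\rho$ preserves the order $\preceq$. We write $\|F\|_\infty$ for the largest spectral norm of $F(x)$. We write $\|F\|_2$ for the root mean square of its Frobenius norm under the uniform distribution.

A distribution $\mu$ on $X$ is *$t$-wise uniform* if any $t$ coordinates are uniformly distributed. Polynomials of degree at most $t$ then have the same mean under $\mu$ as under the uniform distribution.

In this section, we fix such a $\mu$ with $t\le n$, as well as $r\times r$ matrices $0\preceq P(x)\preceq I$ for $x$ in its support. We define
$$L(Q)=\mathbb E_{x\sim\mu}\big\langle P(x),Q^{\le t/2}(x)\big\rangle.$$
The squared Frobenius norm of $Q^{\le t/2}$ has degree at most $t$, so the Cauchy–Schwarz inequality gives
$$|L(Q)|\le\sqrt r\,\|Q\|_2.\tag{3}$$

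Because of the truncation, $L(Q)$ may be negative even if $Q\succeq0$. Our aim is to show that very little noise repairs this up to an exponentially small error. We first treat squares of noisy functions and then reduce the general case to such squares.

### 4.1. Polynomial approximation inside products

Plain truncation approximates $T_\rho G$ well in the norm $\|\cdot\|_2$. However, multiplication by a polynomial of degree $k$ can increase the error by a factor exponential in $k$. We need an approximation that survives this multiplication. We obtain it from complex values of the noise parameter, a device also used by Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

**Lemma 5.** *Let $G$ and $v$ be matrix-valued functions of compatible sizes, let $v$ have degree at most $k$, and let $|\zeta|<1$. Then*
$$\|(T_\zeta G)\,v\|_2\le\Big(1+\frac{|1-\zeta^2|^2}{1-|\zeta|^2}\Big)^{k/2}\|G\|_\infty\|v\|_2 .$$

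*Proof.* Define $\sigma\in(0,1)$ by letting $\sigma^{-2}$ be the expression in parentheses. Consider the following vectors in $\mathbb C^2$:
$$e_0=(1,0),\qquad e_1=\sigma\Big(\zeta,\frac{1-\zeta^2}{\sqrt{1-|\zeta|^2}}\Big),\qquad e_2=\big(\bar\zeta,\sqrt{1-|\zeta|^2}\big).$$
They have norm at most one and satisfy $e_0^*e_1=\sigma\zeta$, $e_2^*e_0=\zeta$, and $e_2^*e_1=\sigma$.

Functions of a single bit have the orthonormal basis $1,\chi$. Define contractions $V$ and $W$ from these to $\mathbb C^2$-valued functions by
$$V1=W1=e_0,\qquad V\chi=\chi e_1,\qquad W\chi=\chi e_2.$$
The three inner products above say that $W^*V=T_\sigma$ and $W^*\chi V=\zeta\chi T_\sigma$, where $\chi$ acts by multiplication. Taking tensor products gives $(W^{\otimes n})^*\chi_SV^{\otimes n}=\zeta^{|S|}\chi_ST_\sigma$ for all $S$. By linearity,
$$(T_\zeta G)\,v=(W^{\otimes n})^*\,G\,V^{\otimes n}\,T_{1/\sigma}v.$$
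Multiplication by $G$ has norm at most $\|G\|_\infty$, and $\|T_{1/\sigma}v\|_2\le\sigma^{-k}\|v\|_2$. □

For the rest of this section, let $0<\eta<1$ and $\rho=(1-\eta)/(1+\eta)$. Note that $\rho\le e^{-2\eta}$.

**Lemma 6.** *For every integer $k\ge1$, there are real numbers $c_j$, with $c_j=0$ for $j>6k\log^2(e/\eta)$, that have the following property. For all $G$ and all $v$ of degree at most $k$, the polynomial $R=\sum_Sc_{|S|}\hat G(S)\chi_S$ satisfies*
$$\|(T_\rho G-R)\,v\|_2\le e^{-2\eta k}\,\|G\|_\infty\|v\|_2 .$$

*Proof.* Assume $\|G\|_\infty=\|v\|_2=1$. Put $\gamma=1/\log(e/\eta)$ and $\kappa=1/(1-\gamma)$, so that $\eta^\kappa=\eta/e$. Let $\nu=\lceil6k/\gamma^2\rceil$.

We work on the strip of all $\omega=\alpha+\mathrm i\beta$ with $|\beta|\le\pi/(4\kappa)$, which $\tanh$ maps into the open unit disk. On this strip, define
$$\Phi(\omega)=(T_{\tanh\omega}G)\,v,\qquad\psi(\omega)=\tanh(\kappa\omega)^\nu\exp\Big(\frac{k}{\gamma^2\cosh2\omega}\Big).$$
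Both functions are holomorphic and bounded. The only zero of $\psi$ is at $0$ and has order $\nu$. Moreover, $1/\psi$ is bounded away from this point.

We first show that $\|\Phi\|_2\le|\psi|$ on the boundary. For $\zeta=\tanh\omega$, we have
$$\frac{|1-\zeta^2|^2}{1-|\zeta|^2}=\frac1{|\cosh\omega|^2\cos2\beta}\le\frac2{\cosh2\alpha\,\cos2\beta},\qquad \operatorname{Re}\frac1{\cosh2\omega}\ge\frac{\cos2\beta}{\cosh2\alpha}.$$
On the boundary, $\cos2\beta=\sin(\pi\gamma/2)\ge\gamma$ and $|\tanh(\kappa\omega)|=1$. There, Lemma 5 yields
$$\|\Phi(\omega)\|_2\le\exp\Big(\frac k{\cosh2\alpha\,\cos2\beta}\Big)\le|\psi(\omega)|.$$

Define $\alpha_0>0$ by $e^{-2\alpha_0}=\eta$, so that $\tanh\alpha_0=\rho$. The kernel $\Omega(\omega)=2\kappa/\sinh(2\kappa(\omega-\alpha_0))$ has a single pole in the strip, at $\alpha_0$, with residue one. On each boundary line, its modulus is $2\kappa/\cosh(2\kappa(\alpha-\alpha_0))$, whose integral is $\pi$. The residue theorem therefore gives
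$$\Big\|\frac{\Phi(\alpha_0)}{\psi(\alpha_0)}+\operatorname{Res}_{0}\frac{\Phi\,\Omega}\psi\Big\|_2\le1 .$$
Set $c_j=-\psi(\alpha_0)\operatorname{Res}_0(\tanh^j\cdot\,\Omega/\psi)$. These numbers are real and vanish for $j\ge\nu$. The last inequality now reads $\|(T_\rho G-R)v\|_2\le\psi(\alpha_0)$.

Finally, $\tanh(\kappa\alpha_0)=(1-\eta^\kappa)/(1+\eta^\kappa)\le e^{-2\eta/e}$ and $1/\cosh2\alpha_0\le2\eta$. Since $6/e>2$, we obtain
$$\psi(\alpha_0)\le\exp\big(-2\eta\,(\nu/e-k/\gamma^2)\big)\le e^{-2\eta k}.\qquad\square$$

### 4.2. Squares of noisy functions

**Lemma 7.** *Let $k\ge1$ be an integer with $14k\log^2(e/\eta)\le t$. Let $G$ be a real matrix-valued function with $r$ rows, and let $F=T_\rho G$. Then, for all $\vartheta\in[0,1]$,*
$$L\big(T_\vartheta(FF^\top)\big)\ge-4r\,e^{-2\eta k}\,\|G\|_\infty^2 .$$

*Proof.* Assume $\|G\|_\infty=1$, so that $\|F\|_\infty\le1$ and $\|G\|_2\le\sqrt r$. Write $\varepsilon=e^{-2\eta k}$ and $H=F^{\le k}$. By Parseval's identity, $\|H\|_2\le\sqrt r$ and $\|F-H\|_2\le\varepsilon\sqrt r$.

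Take $R$ from Lemma 6. With $v=H^\top$, that lemma gives $\|(F-R)H^\top\|_2\le\varepsilon\sqrt r$. Applied to $G^\top$ and $v=I$, it gives $\|F-R\|_2\le\varepsilon\sqrt r$. Since $FF^\top-RH^\top=F(F-H)^\top+(F-R)H^\top$, it follows that
$$\|FF^\top-RH^\top\|_2\le2\varepsilon\sqrt r,\qquad\|R-H\|_2\le2\varepsilon\sqrt r .$$
By (3), replacing $FF^\top$ by $RH^\top$ changes the value in question by at most $2\varepsilon r$.

The polynomial $RH^\top$ has degree at most $7k\log^2(e/\eta)\le t/2$, so it is not affected by the truncation in $L$. Let $x\sim\mu$, and let $z$ arise from $x$ by the noise of $T_\vartheta$. Then $z$ is again $t$-wise uniform. As $HH^\top\succeq0$ and $0\preceq P\preceq I$, we get
$$L\big(T_\vartheta(RH^\top)\big)\ge\mathbb E\big\langle P(x),(R-H)(z)H(z)^\top\big\rangle\ge-\|R-H\|_2\|H\|_2\ge-2\varepsilon r .$$
The middle step uses the Cauchy–Schwarz inequality and the fact that $R$ and $H$ have degree at most $t/2$. □

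### 4.3. Decomposition into squares

If $0\preceq H\preceq I$, then $0\preceq H-H^2\preceq I/4$. Applied to $H=T_\theta Q$, this splits off a square and leaves a smaller positive semidefinite remainder, to which the same step can be applied again.

Since many steps are needed, each of them can use only a tiny amount of noise, which is too little for Lemma 7. The next lemma shows that almost all of the square keeps becoming smoother during the subsequent steps.

**Lemma 8.** *Let $p\ge1$ be an integer, let $\theta=\rho^{1/2^{p-1}}$, and put*
$$m_i=2^{i+2}i^2\quad(i\ge0),\qquad\varepsilon_0=\tfrac14,\qquad\varepsilon_i=\exp(-2^{i+1})\quad(i\ge1).$$
*For every $r\times r$ matrix-valued function with $0\preceq Q\preceq I$, there are a function $G$ with $r$ rows and functions $Q_0,\dots,Q_p$ such that $\|G\|_\infty^2\le2^{m_p}$, $0\preceq Q_i\preceq\varepsilon_iI$, and*
$$T_\theta^{2^p}Q=(T_\rho G)(T_\rho G)^\top+\sum_{i=0}^pT_\theta^{2^p-2^i}Q_i .$$

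*Proof.* For $J\subseteq\{1,\dots,n\}$, let $\partial_J\chi_S=\chi_{S\setminus J}$ if $J\subseteq S$, and $\partial_J\chi_S=0$ otherwise. For a symmetric matrix-valued $F$ and $\vartheta\in[0,1]$, we have
$$T_\vartheta(F^2)=\sum_J(1-\vartheta^2)^{|J|}(T_\vartheta\partial_JF)^2 .\tag{4}$$
Indeed, on both sides, the product $\hat F(S)\hat F(S')$ is multiplied by $\vartheta^{|S\triangle S'|}\chi_{S\triangle S'}$. On the right, this follows from the binomial theorem by summing over $J\subseteq S\cap S'$.

For weights $w:\mathbb Z_{\ge0}\to[0,1]$, define
$$\Gamma_\vartheta[w]=\sum_Jw(|J|)\,(1-\vartheta^2)^{|J|}(T_\vartheta\partial_JQ)^2 .$$
By (4), we have $0\preceq\Gamma_\vartheta[w]\preceq(\sup w)\,I$. Now apply (4) to each summand, and use $\partial_{J'}T_\vartheta=\vartheta^{|J'|}T_\vartheta\partial_{J'}$. Collecting the disjoint pairs $J,J'$ with the same union gives
$$T_\vartheta\Gamma_\vartheta[w]=\Gamma_{\vartheta^2}[w'],\qquad w'(j)=\mathbb E\,w\Big(\operatorname{Bin}\big(j,\tfrac1{1+\vartheta^2}\big)\Big).\tag{5}$$

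Let $\vartheta_i=\theta^{2^i}$. We construct weights $w_i$ that vanish above $m_i$. Let $w_0$ be the indicator of $0$. Then $\Gamma_{\vartheta_0}[w_0]=(T_\theta Q)^2$, and $Q_0:=T_\theta Q-(T_\theta Q)^2$ lies between $0$ and $I/4$.

For $i\ge1$, obtain $w'$ from (5) with $w=w_{i-1}$ and $\vartheta=\vartheta_{i-1}$. Let $w_i$ agree with $w'$ up to $m_i$ and vanish above it. With $Q_i:=\Gamma_{\vartheta_i}[w'-w_i]$, we have
$$T_\theta^{2^{i-1}}\Gamma_{\vartheta_{i-1}}[w_{i-1}]=\Gamma_{\vartheta_i}[w_i]+Q_i .\tag{6}$$
The success probability in (5) is at least $1/2$, and $m_i/2-m_{i-1}\ge2^{i+1}i$. For $j>m_i$, Hoeffding's inequality thus yields
$$w'(j)\le\Pr\big[\operatorname{Bin}(m_i,\tfrac12)\le m_{i-1}\big]\le\exp\big(-2(2^{i+1}i)^2/m_i\big)=\varepsilon_i .$$
Hence $0\preceq Q_i\preceq\varepsilon_iI$. Chaining the identities (6) gives the claimed decomposition with first term $\Gamma_{\vartheta_p}[w_p]$.

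Note that $\vartheta_p=\rho^2$. Let $G$ be the block row formed by the matrices
$$w_p(|J|)^{1/2}\,(1-\rho^4)^{|J|/2}\,T_\rho\partial_JQ,\qquad|J|\le m_p .$$
Then $\Gamma_{\vartheta_p}[w_p]=(T_\rho G)(T_\rho G)^\top$. Since $1-\rho^4\le2(1-\rho^2)$, Identity (4) shows $GG^\top\preceq2^{m_p}T_\rho(Q^2)\preceq2^{m_p}I$. □

We can now prove the positivity statement.

**Proposition 1.** *Let $p\ge1$ and $k$ be integers with $m_p<k\le t/(14\log^2(en))$, and let $\eta=m_p/k$. Then every $Q$ with $0\preceq Q\preceq I$ satisfies*
$$L(T_{\rho^4}Q)\ge-2r\,2^{-2^p}.$$

*Proof.* Take $\theta$ from Lemma 8. For integers $j\ge0$, let $\delta_j\ge0$ be the supremum of $-L(T_\theta^jQ)$ over all $0\preceq Q\preceq I$. By (3), we have $\delta_j\le r$.

Since $\eta\ge1/n$, Lemma 7 applies. For $j\ge2^p$, apply $T_\theta^{j-2^p}$ to the decomposition of Lemma 8. This gives
$$\delta_j\le\tau+\sum_{i=0}^p\varepsilon_i\,\delta_{j-2^i},\qquad\tau:=4r\,(2e^{-2})^{m_p}\le\tfrac r2\,2^{-2^p}.$$
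Moreover,
$$\sum_{i\ge0}\varepsilon_i2^{2^i}=\tfrac12+\sum_{i\ge1}(2e^{-2})^{2^i}<1,$$
which also implies $\sum_i\varepsilon_i<1/2$. Induction on $j$ therefore shows $\delta_j\le2\tau+r\,2^{2^p-j}$, the cases $j\le2^p$ being covered by $\delta_j\le r$. The claim is the case $j=2^{p+1}$, for which $\theta^j=\rho^4$. □

## 5. A General Lower Bound

The idea is to evaluate a factorization of $N_M$ at pairs $(x,z)$ that are very close. The truncation in $L$ lets $x$ follow $\mu$ while $z$ behaves as if it were uniform. We state the result in a form that also covers relaxations.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $1\le t\le n$, and $M>0$, and let $\mu$ be $t$-wise uniform. Let $g$ and $h$ be real functions such that the matrix*
$$N(x,z)=g(x)-h(z)+M\|x-z\|_1,\qquad x\in\operatorname{supp}\mu,\ z\in X,$$
*has entries at most $2Mn$ and a factorization of order $r$. Then*
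$$\mathbb E\,h-\mathbb E_\mu\,g\le C_0\,M\,\frac nt\,\log^4n\,\log(n+r).$$

*Proof.* Since $N\ge0$, the left-hand side is at most $Mn$. Let $p$ be the smallest integer with $2^p\ge\log_2(4nr^3)$, so that $2^p=\Theta(\log(n+r))$. If $2^p>n$, the bound $Mn$ proves the claim. Otherwise,
$$m_p=O\big(\log^2n\,\log(n+r)\big).$$
Let $k=\lfloor t/(14\log^2(en))\rfloor$. If $k\le m_p$, then $t=O(\log^4n\,\log(n+r))$, and the bound $Mn$ suffices again. We may thus assume $k>m_p$, which implies $t\ge2$. Choose $\eta$ and $\rho$ as in Proposition 1.

By Lemma 4, we have $N(x,z)=\langle P(x),Q(z)\rangle$ with $0\preceq P\preceq I$ and $0\preceq Q\preceq2Mnr^2I$. For fixed $x$, apply $T_{\rho^4}$ in the variable $z$, truncate to degree $t/2$, and set $z=x$. Then average over $x\sim\mu$.

The function $\|x-z\|_1$ has degree one in $z$ and turns into $n(1-\rho^4)/2$. The function $h$ turns into a polynomial of degree at most $t$ with uniform mean $\mathbb E\,h$, and this is also its mean under $\mu$. Consequently,
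$$L(T_{\rho^4}Q)=\mathbb E_\mu\,g-\mathbb E\,h+Mn\,\frac{1-\rho^4}2 .$$
We have $(1-\rho^4)/2\le2(1-\rho)\le4\eta$. Proposition 1 and the choice of $p$ now give
$$\mathbb E\,h-\mathbb E_\mu\,g\le4Mn\,\frac{m_p}k+4Mnr^3\,2^{-2^p}\le4Mn\,\frac{m_p}k+M .$$
The claim follows because $k=\Omega(t/\log^2n)$. □

Together with Lemmas 1 and 3, this proves the inequality announced in the introduction.

**Corollary 1.** *Let Assumption 1 hold, and suppose that there is a dual reformulation with bound $M$, size $r$, and $s$ binary variables. Then every $t$-wise uniform distribution $\mu$ with $1\le t\le n$ satisfies*
$$\mathbb E\,\varphi-\mathbb E_\mu\,\varphi=O\Big(M\,\frac nt\,\log^4n\,\big(s+\log(n+r)\big)\Big).$$

## 6. The Trade-off for a Tractable Follower

We begin with an upper bound. Its proof iterates the game of Karchmer and Wigderson (1990), following Hrubeš (2012) and Fiorini et al. (2021). We use the following fact about this game. Suppose that a set is decided by a Boolean circuit of depth $\Delta$ with negations and binary AND and OR gates. Then two players, holding a point inside and a point outside the set, can find a coordinate in which their points differ by exchanging at most $\Delta$ bits.

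**Proposition 2.** *Let $\varphi$ be integer-valued, and let $1$ be a valid bound. Suppose that every set $\{x:\varphi(x)\ge j\}$ is decided by such a circuit of depth at most $\Delta$. Then, for every integer $M\in[1,u-\ell]$, there is a linear dual reformulation with bound $M$, no binary variables, and size $n^{O(1)}2^{\Delta k}$, where $k=\lceil(u-\ell)/M\rceil$.*

*Proof.* Write $\varphi=\ell+\sum_{j=0}^{M-1}\varphi_j$ with $\varphi_j=\min\{k,\max\{0,\varphi-\ell-jk\}\}$. Then $N_M$ is the sum of the $M$ matrices
$$\varphi_j(x)-\varphi_j(z)+\|x-z\|_1 .\tag{7}$$

Fix $j$. Two players holding $x$ and $z$ first exchange $\varphi_j(x)$ and $\varphi_j(z)$. Let $\delta=\varphi_j(z)-\varphi_j(x)\le k$. They then play $\max\{\delta,0\}$ rounds. In each round, they use the set $\{x':\varphi_j(x')>\varphi_j(x)\}$ to find a coordinate in which their current points differ, and the second player flips it. A flip lowers $\varphi_j$ by at most one, so all rounds can be played.

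The transcripts partition $X\times X$ into at most $(k+1)^22^{\Delta k}$ rectangles. On each of them, (7) equals $\max\{-\delta,0\}$ plus the sum of $|x_i-z_i|$ over the coordinates that were not found. This is a sum of at most $2n+1$ nonnegative matrices of rank one.

Since $M,k\le n$, we obtain $N_M(x,z)=P(x)^\top Q(z)$ with nonnegative vectors of length $r=n^{O(1)}2^{\Delta k}$. Let $\Lambda'$ consist of all $(\pi,\lambda)$ for which some $\xi\in\mathbb R^r_{\ge0}$ satisfies
$$\varphi(x)-\pi-\lambda^\top x=P(x)^\top\xi\quad\text{for all }x\in X.$$
At most $r+n+1$ of these equations are independent. Clearly, $\Lambda'\subseteq\Lambda$. The choice $\xi=Q(z)$ shows that $\Lambda'$ contains the multiplier for $z$ from the proof of Lemma 1. □

We now define the follower. Let $q\ge8$ be a power of two, $n=q\log_2q$, and $K=q/4$. Let $\mathcal C\subseteq\{0,1\}^n$ consist of the evaluation tables of all polynomials of degree less than $q/2$ over $\mathbb F_q$, with each value written in a fixed basis over $\mathbb F_2$. This is the binary image of a Reed–Solomon code.

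Let $E$ be a binary parity-check matrix of $\mathcal C$. Given $x\in X$, the follower solves
$$\begin{aligned}\min_{y_0,\,y,\,z,\,v}\quad&Ky_0+1^\top y\\ \text{s.t.}\quad&Ez=2v,\qquad -y_0-y_i\le x_i-z_i\le y_0+y_i\quad(i=1,\dots,n),\\ &y_0\in\{0,1\},\quad y,z\in\{0,1\}^n,\quad v\in\{0,\dots,n\}^{n/2}.\end{aligned}\tag{8}$$
Its value function is $\varphi(x)=\min\{K,\operatorname{dist}(x,\mathcal C)\}$, where $\operatorname{dist}$ is the Hamming distance.

**Theorem 2.** *Problem (8) can be solved in polynomial time for every $x\in X$. It has $u-\ell=K=\Theta(n/\log n)$, and $M=1$ is valid. Moreover, the following holds.*

(i) *Every dual reformulation with bound $M$, size $r$, and $s$ binary variables satisfies*
$$s+\log(n+r)=\Omega\Big(\frac{u-\ell}{M\log^5n}\Big).$$

(ii) *For every integer $M\in[1,u-\ell]$, there is a linear dual reformulation with bound $M$, no binary variables, and*
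$$\log r\le\frac{u-\ell}M\,\log^{O(1)}n .$$

*Proof.* Distinct codewords differ in more than $q/2$ field symbols. A codeword within $K$ bits of $x$ differs from $x$ in at most $q/4$ symbols. It is therefore unique, and the decoder of Welch and Berlekamp (1986) finds it. This solves (8) in polynomial time. Validity of $M=1$ follows from the triangle inequality.

We have $|\mathcal C|=2^{n/2}$. Hence the fraction of points at distance less than $K$ from $\mathcal C$ is at most
$$2^{-n/2}\,(en/K)^K=\big(4e\,q^{-2}\log_2q\big)^{q/4}\le\tfrac12 .$$
Thus $\ell=0$, $u=K$, and $\mathbb E\,\varphi\ge K/2$.

For (i), let $\mu$ be uniform on $\mathcal C$. By interpolation, any $q/2$ symbols are independent and uniform, so $\mu$ is $t$-wise uniform with $t=q/2$. We have $\mathbb E_\mu\varphi=0$ and $n/t=2\log_2q$. Corollary 1 gives the claim.

For (ii), note that the decoder solves one linear system over $\mathbb F_q$ and performs one polynomial division. Afterward, $\varphi(x)$ is obtained by evaluating a polynomial and counting. All these operations have Boolean circuits of depth $\log^{O(1)}n$ (Borodin et al. 1982; Mulmuley 1987). Now apply Proposition 2. □

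In particular, polynomial size and $s=0$ force $M=\Omega((u-\ell)/\log^6n)$, whereas the exponentially large set $\Lambda$ works with $M=1$.

**Remark 2.** *Part (i) depends only on the values of $\varphi$ on $X$. Since these can be computed in polynomial time, describing the gates of a circuit by linear inequalities (Yannakakis 1991) gives a continuous linear follower of polynomial size with the same values. Part (i) thus also holds for a linear follower. Its classic dual is a compact dual reformulation with some finite bound. So the large size in part (i) is caused by the requirement on $M$ alone.*

## 7. Interdiction Problems and Relaxations

For downward monotone interdiction problems, the multipliers can be bounded by the follower's profits; see Fischetti et al. (2019) and Section 7 of Lefebvre and Schmidt (2025). Compact reformulations cannot come close to this bound in general.

Consider $2n$ items $(i,\beta)$ with $1\le i\le n$ and $\beta\in\{0,1\}$. Let $Y$ consist of the incidence vectors of all subsets of the sets $\{(i,z_i):1\le i\le n\}$ with $z\in\mathcal C$. As in (8), this set has a compact mixed-integer description. The follower solves
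$$\min\{-1^\top y:\ y\in Y,\ x+y\le1\}.\tag{9}$$
Since $Y$ is downward monotone, $M=1$ is valid. We do not claim that this follower is tractable.

**Corollary 2.** *Every dual reformulation of (9) with bound $M$, size $r$, and $s$ binary variables satisfies $s+\log(n+r)=\Omega\big(n/(M\log^6n)\big)$.*

*Proof.* For $z\in\{0,1\}^n$, let the leader interdict exactly the items $(i,1-z_i)$. The follower's value is then $\operatorname{dist}(z,\mathcal C)-n$. On these decisions, $N_M$ has the entries
$$\operatorname{dist}(z,\mathcal C)-\operatorname{dist}(z',\mathcal C)+2M\|z-z'\|_1 .$$
Apply Lemma 3, and then Theorem 1 with $2M$ in place of $M$ and with $\mu$ uniform on $\mathcal C$. As shown above, $\mathbb E\operatorname{dist}(\cdot,\mathcal C)\ge K/2$. □

Theorem 1 also has a purely geometric meaning. A small relaxation of a set with high independence comes close to a typical vertex of the cube.

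**Corollary 3.** *Let $\mathcal P\subseteq[0,1]^n$, $n\ge2$, be the projection of a set given by a linear matrix inequality of order $r$. Suppose that $\mathcal P$ contains the support of a $t$-wise uniform distribution, where $1\le t\le n$. Then, for uniform $z\in\{0,1\}^n$,*
$$\mathbb E\,\inf_{x\in\mathcal P}\|x-z\|_1=O\Big(\frac nt\,\log^4n\,\log(n+r)\Big).$$

*Proof.* Let $h(z)$ be the infimum. For binary $z$, the function $x\mapsto\|x-z\|_1-h(z)$ is affine on $[0,1]^n$ and nonnegative on $\mathcal P$. Apply Lemma 2, and then Theorem 1 with $g=0$ and $M=1$. □

For the code $\mathcal C$, every polynomial-size semidefinite relaxation of the codeword polytope within $[0,1]^n$ therefore gives the nearest codeword problem an average value of $O(\log^6n)$. The true average is $\Omega(n/\log n)$.

## 8. Conclusion

The big-M constant and the number of constraints of a dual single-level reformulation cannot be improved independently. For an explicit follower that is solvable in polynomial time, tightening the bound $u-\ell$ by a factor $k$ requires a size exponential in $k$, and such a size also suffices, up to polylogarithmic factors in the exponent. Semidefinite constraints and real coefficients do not help. For this follower, the simple bound of Lefebvre and Schmidt can thus be improved by at most a polylogarithmic factor in compact models without new integer variables. Their exponentially large model, in contrast, can use every valid bound.

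These are worst-case statements, and specific followers may well admit compact models with tight bounds. Our lower bound also says nothing about models with about $(u-\ell)/M$ or more auxiliary binary variables. It remains open whether the factor $\log^4n$ in Theorem 1 can be removed, and what the trade-off is for classic followers such as matching or knapsack problems.

## References

arXiv:2612.35578 (2026). *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* Preprint.

Borodin, A., J. von zur Gathen, and J. Hopcroft (1982). "Fast parallel matrix and GCD computations." In: *Information and Control* 52.

Briët, J., D. Dadush, and S. Pokutta (2015). "On the existence of 0/1 polytopes with high semidefinite extension complexity." In: *Mathematical Programming* 153.

Buchheim, C. (2023). "Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations." In: *Operations Research Letters* 51.

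de Oliveira Oliveira, M. and P. Pudlák (2019). "Representations of monotone Boolean functions by linear programs." In: *ACM Transactions on Computation Theory* 11.

Eskenazis, A. and P. Ivanisvili (2020). "Polynomial inequalities on the Hamming cube." In: *Probability Theory and Related Fields* 178.

Fiorini, S., T. Huynh, and S. Weltge (2021). "Strengthening convex relaxations of 0/1-sets using Boolean formulas." In: *Mathematical Programming* 190.

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf (2015). "Exponential lower bounds for polytopes in combinatorial optimization." In: *Journal of the ACM* 62.

Fischetti, M., I. Ljubić, M. Monaci, and M. Sinnl (2019). "Interdiction games and monotonicity, with application to knapsack problems." In: *INFORMS Journal on Computing* 31.

Ghazi, B. and E. Lee (2018). "LP/SDP hierarchy lower bounds for decoding random LDPC codes." In: *IEEE Transactions on Information Theory* 64.

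Gouveia, J., P. A. Parrilo, and R. R. Thomas (2013). "Lifts of convex sets and cone factorizations." In: *Mathematics of Operations Research* 38.

Haramaty, E., C. H. Lee, and E. Viola (2018). "Bounded independence plus noise fools products." In: *SIAM Journal on Computing* 47.

Hrubeš, P. (2012). "On the nonnegative rank of distance matrices." In: *Information Processing Letters* 112.

Karchmer, M. and A. Wigderson (1990). "Monotone circuits for connectivity require super-logarithmic depth." In: *SIAM Journal on Discrete Mathematics* 3.

Kleinert, T., M. Labbé, F. Plein, and M. Schmidt (2020). "There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization." In: *Operations Research* 68.

Lee, J. R., P. Raghavendra, and D. Steurer (2015). "Lower bounds on the size of semidefinite programming relaxations." In: *Proceedings of STOC 2015*.

Lefebvre, H. and M. Schmidt (2025). *A Dantzig–Wolfe Single-Level Reformulation for Mixed-Integer Linear Bilevel Optimization: Exact and Heuristic Approaches.* Preprint, version of June 12, 2025.

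Mendel, M. and A. Naor (2014). "Nonlinear spectral calculus and super-expanders." In: *Publications mathématiques de l'IHÉS* 119.

Mulmuley, K. (1987). "A fast parallel algorithm to compute the rank of a matrix over an arbitrary field." In: *Combinatorica* 7.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Welch, L. R. and E. R. Berlekamp (1986). *Error correction for algebraic block codes.* US Patent 4,633,470.

Yannakakis, M. (1991). "Expressing combinatorial optimization problems by linear programs." In: *Journal of Computer and System Sciences* 43.
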